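\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Neighborhood Noise and Global Convergence\\ in Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

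\begin{abstract}
Minimum average variance estimation (MAVE) looks for the central mean subspace by minimizing a prediction risk over the Grassmannian. It needs no linearity condition on the covariates, but its risk can have spurious local minima, even for a linear regression on three Gaussian clusters. We prove that Riemannian stochastic gradient steps, each computed on one projected $k$-nearest-neighbor set, pass through these minima. For a broad class of non-Gaussian and multimodal designs in $\R^p$, under a first-order coverage condition, the last iterate approaches the true subspace from every initialization within $\exp(O(1+p/k))$ steps. The exponent $p/k$ is sharp. Once $k$ is of order $p$, convergence is geometric at a rate free of $p$, and a version with perturbed local slopes can reuse one sample of size $O(p)$ throughout. On the three-cluster model, gradient descent, Langevin dynamics and stochastic gradient descent with independent mini-batches of any size all need $e^{\Omega(p)}$ steps from a random start, for every small constant step size. The way a mini-batch is assembled can thus change the number of steps from exponential to constant.
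\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces covariates $X\in\R^p$ by $d\ll p$ linear combinations $B_*^\top X$ that carry the whole regression of a response $Y$ on $X$. The span of $B_*$, called the central mean subspace, minimizes
\[
D(B)=\E\big[(Y-\E[Y\mid B^\top X])^2\big]
\]
over the Stiefel manifold $\St(p,d)$ of $p\times d$ matrices with orthonormal columns. MAVE \cite{xia02} minimizes a local linear version of this risk. It asks little of the law of $X$, whereas inverse regression \cite{li91} needs linear conditional means. The price is that $D$ is not convex. The classical theory therefore starts from a consistent pilot estimate, and this pilot requires smoothing in all $p$ dimensions.

Pautrel and Portier \cite{pp26} proposed SMAVE, which drops the pilot. It starts at random and follows Riemannian stochastic gradients built from $k$-nearest-neighbor ($k$-NN) sets in the current projection. They prove that, with frozen neighborhoods, it approaches critical points. They also observe that it finds better subspaces than deterministic refinement, and they suggest that the gradient noise carries it out of poor basins.

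There is a reason to doubt this explanation. Noise that is spread over $p$ directions puts a share $1/p$ of its energy in any useful one. If it is weak enough to allow convergence, crossing a barrier should take $e^{\Omega(p)}$ steps. We show that this objection is right for independent mini-batches and wrong for neighborhoods. The points of a neighborhood nearly share the value of $B^\top X$, so their gradients have a common random component that averaging does not remove. This component has bounded norm, it correlates with the missing part of the true subspace, and it vanishes when nothing is missing.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Global convergence.} We analyze SMAVE with one neighborhood per step, recomputed at every step. From any start it reaches a fixed accuracy in $\exp(O(1+p/k))$ steps (Theorem~\ref{thm:main}). The design may be non-elliptical and multimodal, and $D$ may have spurious local minima.
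\item \textbf{A finite-sample guarantee.} With a Gaussian perturbation of the $d$-dimensional local slope, the result holds on a single sample of size $O(p)$, with neighborhoods that depend on the iterates (Theorem~\ref{thm:reuse}).
\item \textbf{Sharpness and an exponential separation.} On an explicit model the algorithm needs $\exp(\Omega(p/k))$ steps from its worst start. Independent mini-batches, isotropic noise and exact gradients need $\exp(\Omega(p))$ steps there, even from a random start (Theorem~\ref{thm:lower}).
\item \textbf{Range of validity.} Our coverage condition holds for monotone single-index links under every admissible design. For every $d$ and every finite Gaussian location mixture, it holds for an open dense set of links (Proposition~\ref{prop:cover}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:model} sets out the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:lower} the lower bounds. All proofs are in the appendix.

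\section{From the MAVE Risk to Local Covariances}\label{sec:model}

\subsection{The Model}
Let $B_*\in\St(p,d)$ and
\[
Y=g(S)+\varepsilon,\qquad S=B_*^\top X,
\]
where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. Both the link $g$ and the law of $X$ are unknown. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. The error of $B\in\St(p,d)$ is
\[
\rho(B)=\min_{Q\in\mathcal O(d)}\|B-B_*Q\|_F .
\]
Its square lies between $\|(I_p-BB^\top)B_*\|_F^2$ and twice that quantity.

\begin{assumption}[Design]\label{a:design}
$X$ has a density $e^{-U}$ with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le\kappa$. On every affine subspace of $\R^p$, including $\R^p$, the function $e^{-U}$ normalizes to a probability law under which $\|\phi-\E\phi\|_{\psi_2}\le\kappa$ for all $1$-Lipschitz $\phi$.
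\end{assumption}

\begin{assumption}[Link]\label{a:link}
$g\in C^2(\R^d)$, with $|\nabla g|\le L$, $\|\nabla^2g\|_{\rm op}\le L$ and $\E[\nabla g(S)\nabla g(S)^\top]\succeq\lambda I_d$ for some $\lambda>0$.
\end{assumption}

Assumption~\ref{a:design} holds, with $\kappa$ free of $p$, for strongly log-concave laws with bounded Hessian \cite{ledoux} and for their perturbations by a bounded potential with bounded Hessian. It also holds for $X=A+G$, where $A$ is any bounded random vector and $G\sim\mathcal N(0,I_p)$ is independent of $A$. In that case $\nabla^2U(x)=I_p-\Cov(A\mid X=x)$, and each conditional law is a Gaussian mixture whose centers form a set of bounded diameter.

\subsection{Local Covariances and Coverage}
For $B\in\St(p,d)$, let $Z=B^\top X$ and
\[
g_B(z)=\E[Y\mid Z=z],\qquad \mu_B(z)=\Cov(X,Y\mid Z=z),\qquad \nu_B(z)=B_*^\top\mu_B(z).
\]
The vector $\mu_B(z)$ is orthogonal to the columns of $B$. The function $B'\mapsto\E[(Y-g_B(B'^\top X))^2]$ lies above $D$ and touches it at $B$. Hence, wherever $D$ is differentiable,
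\begin{equation}\label{eq:grad}
\grad D(B)=-2\,\E\big[\mu_B(Z)\nabla g_B(Z)^\top\big].
\end{equation}

\begin{assumption}[Coverage]\label{a:cover}
There is $\omega>0$ such that $\E|\nu_B(Z)|\ge\omega\,\rho(B)^2$ for all $B\in\St(p,d)$.
\end{assumption}

\paragraph{Interpretation.} Coverage says that, after conditioning on a wrong projection, some linear trend of $Y$ in the true indices remains. It does not exclude spurious minima, because the trends at different $z$ can cancel in \eqref{eq:grad}. It does exclude exact symmetries, such as an even link with standard Gaussian covariates.

\begin{proposition}[Models with coverage]\label{prop:cover}\
\begin{enumerate}
\item[(i)] If $d=1$ and $g$ is monotone, Assumptions~\ref{a:design}--\ref{a:link} imply Assumption~\ref{a:cover} with $\omega=\lambda^2/(2\kappa L^3)$.
\item[(ii)] Fix $B_*\in\St(p_0,d)$ and a random vector $A\in\R^{p_0}$ with finitely many values. For $p\ge p_0$, pad both with zeros and let $X=A+G$ as above. Consider the Banach space of $C^2$ links with norm $|g(0)|+\sup|\nabla g|+\sup\|\nabla^2g\|_{\rm op}$. For all $g$ in an open dense subset, Assumptions~\ref{a:design}--\ref{a:cover} hold with constants that do not depend on $p$.
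\end{enumerate}
\end{proposition}

\section{Related Work}\label{sec:related}

\paragraph{MAVE and SMAVE.} The analyses of MAVE and of structural adaptation \cite{xia02,xia07,hristache} keep $p$ fixed and begin with smoothing in the ambient space. The local gradient we use is that of \cite{pp26}, where guarantees for iterate-dependent neighborhoods are left open. We know of no earlier global guarantee for local search on $D$ that allows spurious minima and is uniform in $p$.

\paragraph{Gradient methods for index models.} For Gaussian designs, online stochastic gradient descent (SGD) is analyzed in \cite{bagj}, and the Grassmannian gradient flow of $D$ in \cite{bbp}. Extensions with a known link cover spherical, nearly Gaussian and product designs \cite{bpz,young}. These convergence results rest on a mean gradient that leads to the target, and \cite{young} shows that SGD can fail without one. For monotone single-index links, the Isotron \cite{isotron} avoids the issue by following a different vector field.

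\paragraph{Conditional moment methods.} For Gaussian designs, \cite{dikr,dlb} grow a subspace from conditional moments of any order. Coverage is a first-order analogue of their conditions, without label transformations. Related partition-based learners handle some non-Gaussian marginals \cite{dkm,dikm}. These methods are built for the purpose and do not describe local search at fixed dimension $d$.

\paragraph{The role of gradient noise.} Daneshmand et al.\ \cite{daneshmand} use a dimension-free correlation between SGD noise and the escape direction at a saddle. The advantage of anisotropic noise near a minimum is studied in \cite{zhu}. Wojtowytsch \cite{wojt} shows that noise which vanishes at global minimizers can drive SGD to them, and our argument builds on this idea. Azizian et al.\ \cite{azizian} obtain global convergence times that are exponential in the inverse step size, for a fixed objective. We determine how the time depends on the dimension. Other benefits of noise are known for a two-layer convolutional model with injected perturbations \cite{zhou}, for selection among global minimizers \cite{haochen}, for specially constructed networks \cite{abbe}, and, through mean-field theory, for glassy landscapes \cite{kamali}.

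\section{SMAVE with One Neighborhood per Step}\label{sec:alg}

\subsection{The Algorithm}
The parameters are a pool size $n$, a neighborhood size $k$, a step size $\alpha$, a trimming level $R$ and a switch $s\in\{0,1\}$. The typical radius of a neighborhood is $h=(k/n)^{1/d}$. One step from $B=B_t$ runs as follows.
\begin{enumerate}
\item Draw an anchor $X_0$ and a pool $(X_i,Y_i)_{i\le n}$ of fresh independent observations. Keep the $k$ pool points with the smallest $|B^\top(X_i-X_0)|$, together with any ties. Let $r$ be the largest kept distance.
\item On the kept points, compute the empirical covariance $\hat\mu$ of $X$ with $Y$, the covariance matrix $\hat G$ of $X$, and the variance $\hat v$ of $Y$.
\item With $\Xi\sim\mathcal N(0,I_d)$ independent, set
\[
u=(B^\top\hat GB)^{-1}B^\top\hat\mu+s\,\Xi,\qquad \hat c=(I_p-BB^\top)(\hat\mu-\hat GBu).
\]
\item Let $\cK$ be the event that the inverse exists, $r\le Rh$, $\hat v\le R^2$ and $|u|\le R$. Set
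\[
\xi=2\,\hat c\,u^\top\one_\cK,\qquad B_{t+1}=\mathrm{qf}(B+\alpha\xi),
\]
where $\mathrm{qf}$ is the orthonormal factor of the QR decomposition.
\end{enumerate}
We allow two tunings:
\[
\text{(A)}\quad s=0,\ \ k=\lceil n^{2/(d+2)}\rceil;\qquad\qquad \text{(B)}\quad s=1,\ \ k\ge n^{2/(d+2)}.
\]
In (A) no noise is injected. Up to trimming, $\xi$ is exactly one summand of the Riemannian gradient of \cite{pp26}, and the sampling error of the slope $u$ is of order one. In (B) the neighborhoods may be larger, as with the default $k=\lceil n^{4/(d+4)}\rceil$ of \cite{pp26}, and $\Xi$ takes the place of that sampling error.

\subsection{Convergence Analysis}
In the next two theorems, Assumptions~\ref{a:design}--\ref{a:cover} hold and $R\ge R_0$. Here $R_0$ depends only on $(d,\kappa,L,\lambda,\omega,\sigma)$, and $c,C>0$ depend only on these parameters and on $R$. None of them depends on $p$.

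\begin{theorem}[Global convergence]\label{thm:main}
In either tuning, let $h\le c$ and $0<\alpha\le c/(1+p/k)$. Then for every $B_0\in\St(p,d)$ and every $T\ge0$,
\[
\E\,\rho(B_T)^2\le C\exp\big(-Te^{-C/\alpha}\big)+C\Big(h^2+\frac{\alpha p}{k}\Big).
\]
\end{theorem}

For a fixed accuracy and small $h$, a step size proportional to $1/(1+p/k)$ gives $T=\exp(O(1+p/k))$. If $k$ is a large multiple of $p/\epsilon$ and $h^2$ is at most a small multiple of $\epsilon$, a constant step size gives squared error $\epsilon$ after $O(\log(1/\epsilon))$ steps. The algorithm then reads $O(p\,\epsilon^{-1}\log(1/\epsilon))$ responses in total. Each pool needs $O((p/\epsilon)^{1+d/2})$ covariate vectors in tuning (A), and $O(p\,\epsilon^{-1-d/2})$ in tuning (B).

Fresh observations can be dispensed with when $s=1$.

\begin{theorem}[One sample]\label{thm:reuse}
Use one sample $\mathcal D$ of $n$ independent observations as the pool at every step, draw each anchor uniformly from $\mathcal D$, and take $s=1$. Let $h\le c$ and $n\ge p\,h^{-3d-12}$. With probability at least $1-Ch$ over $\mathcal D$, for all $B_0$, all $T$ and all $0<\alpha\le c$,
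\[
\E[\rho(B_T)^2\mid\mathcal D]\le C\exp\big(-Te^{-C/\alpha}\big)+Ch^2 .
\]
\end{theorem}

\paragraph{Mechanism.} With $z=B^\top X_0$, the step is
\[
\xi\approx2\,\mu_B(z)\big(\nabla g_B(z)+\text{slope noise}\big)^\top,
\]
up to an error of norm $O(h+\sqrt{p/k})$. By \eqref{eq:grad}, its mean is close to $-\grad D(B)$. Coverage gives $\mu_B(z)$ a component along the true subspace. The step uses this component correctly whenever the slope points in the right direction. That is an event in $\R^d$, so its probability is bounded below independently of $p$. A run of $O(1/\alpha)$ such steps reaches the vicinity of $B_*$, whatever $D$ does along the way. There $\mu_B$ is proportional to the error, so the noise dies out and the iterate stays.

\begin{remark}[Scope]
Like the analysis in \cite{pp26}, ours omits momentum and gradient normalization. It also uses one anchor per step and trims irregular neighborhoods. The constants are exponentially large in the model parameters. The theorems describe the dependence on $p$ and $k$, and do not give practical iteration counts.
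\end{remark}

\section{Lower Bounds}\label{sec:lower}

Take $d=1$ and a linear regression on three clusters:
\begin{equation}\label{eq:ex}
X=a_J+G,\qquad (a_1,a_2,a_3)=(-\Lambda e_2,\ 4e_1,\ 2\Lambda e_2),\qquad Y=e_1^\top X+\varepsilon .
\end{equation}
Here $J$ is uniform on $\{1,2,3\}$, $G\sim\mathcal N(0,I_p)$, $\sigma=1$, and $\Lambda$ is a large absolute constant. By Proposition~\ref{prop:cover}(i), Theorems~\ref{thm:main} and~\ref{thm:reuse} apply uniformly in $p$.

A direction $b$ near $e_2$ separates the clusters and places the second between the other two. To reach $\pm e_1$, the second cluster must pass through one of the others, and the risk rises while it does. We compare the algorithm with two standard choices of $\xi_t$ in the update $b_{t+1}=(b_t+\alpha\xi_t)/|b_t+\alpha\xi_t|$:
\begin{align*}
\text{(I)}\quad&\xi=\frac2m\sum_{i=1}^m\big(Y_i-g_b(b^\top X_i)\big)\,g_b'(b^\top X_i)\,(I_p-bb^\top)X_i,\\
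\text{(L)}\quad&\xi=-\grad D(b)+v\,(I_p-bb^\top)G_0,\qquad G_0\sim\mathcal N(0,I_p).
\end{align*}
Method (I) is SGD with $m$ fresh independent observations and exact knowledge of $g_b$. Method (L) is Langevin dynamics, and is gradient descent when $v=0$. Both have mean $-\grad D(b)$.

\begin{theorem}[Separation and sharpness]\label{thm:lower}
There is an absolute $\Lambda$ such that the following hold in model \eqref{eq:ex}.
\begin{enumerate}
\item[(i)] There is an absolute $c>0$ with this property. Let $p\ge1/c$ and $0<\alpha\le c$, and draw $b_0$ uniformly on the sphere. Then method (I) with any $m\ge1$, and method (L) with any $v\in[0,1]$, satisfy $\E\,\rho(b_T)^2\ge c$ for all $T\le e^{cp}$.
\item[(ii)] For every large enough $R$ there is $c>0$ with this property. Let $h\le c$, $p/k\ge1/c$, $0<\alpha\le c$ and $b_0=e_2$. Then the algorithm of Section~\ref{sec:alg}, in either tuning, satisfies $\E\,\rho(b_T)^2\ge c$ for all $T\le e^{cp/k}$.
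\end{enumerate}
\end{theorem}

With the best small constant step size, the worst-case time to reach a small fixed accuracy is therefore $\exp(\Theta(p/k))$ when $p/k$ is large, and bounded when $p/k$ is bounded. Enlarging an independent mini-batch does not remove the exponential cost. The theorem concerns these methods on the risk $D$; least squares solves model \eqref{eq:ex} directly.

\section{Conclusion}
Mini-batches made of projected neighbors produce a noise that is concentrated in few directions, correlated with the missing subspace, and absent at the solution. This suffices for global convergence without a linearity condition, a pilot estimate or a benign landscape. Three questions remain open: whether higher-order local moments can replace coverage at fixed $d$, how momentum and stale neighborhoods affect the exponent, and whether the lower bounds extend to large or time-varying step sizes.

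\appendix

\section{Proofs of Section~\ref{sec:model}: Local Covariances}

\paragraph{Conventions.} Unless stated otherwise, $c$ and $C$ depend only on the model parameters and may change from line to line, while $C_R$ may also depend on $R$. We use standard facts on $\psi_1$ and $\psi_2$ norms, including Bernstein's inequality \cite[Ch.~2]{vershynin}.

Given $B$, we replace $(B_*,g)$ by $(B_*Q,g(Q\,\cdot))$ so that $\rho:=\rho(B)=\|B-B_*\|_F$. This preserves the model and the assumptions. Put $P^\perp=I_p-BB^\top$ and $B_\perp=P^\perp B_*$, so that
\[
\rho^2/2\le\|B_\perp\|_F^2\le\rho^2\le2d,\qquad \nu_B=B_\perp^\top\mu_B .
\]
A subscript $z$ denotes conditioning on $Z=z$. We write $\bar s(z)=\E_zS$, and $f_B$ for the density of $Z$.

\begin{lemma}\label{lem:pop}
Under Assumptions~\ref{a:design}--\ref{a:link}:
\begin{enumerate}
\item[(i)] $z\mapsto\E_zX$, $g_B$ and $\nabla g_B$ are $C$-Lipschitz, and $|\nabla g_B(z)-\nabla g(\bar s(z))|\le C\rho$.
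\item[(ii)] $\mu_B$ is bounded by $C\rho$ and is $C\rho$-Lipschitz. The same holds for $\nu_B$ with $C\rho^2$.
\item[(iii)] $\E[\nu_B(Z)^\top\nabla g_B(Z)]\ge\frac{\lambda}{2\kappa}\rho^2-C\rho^3$.
\item[(iv)] $f_B$ is bounded by $C$ and is $C$-Lipschitz, and $\PP(f_B(Z)<t)\le Ct^{2/(d+2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit $a\in\R^d$, let $\partial$ be the derivative along $a$ for functions of $z$, and along $Ba$ for functions of $x$. Differentiation under the integral gives
\begin{align*}
\partial\,\E_z\phi&=\E_z\partial\phi-\Cov_z(\phi,\partial U),\\
\partial\,\Cov_z(\phi,\psi)&=\Cov_z(\partial\phi,\psi)+\Cov_z(\phi,\partial\psi)-\E_z[\bar\phi\,\bar\psi\,\overline{\partial U}],
\end{align*}
where bars denote conditional centering. It is justified because $\nabla^2U$ is bounded and Lipschitz functions are conditionally sub-Gaussian.

On a slice $\{Z=z\}$, the functions $g(S)$ and $\partial g(S)$ are $L\rho$-Lipschitz, and $\partial U$ is $\kappa$-Lipschitz. The second derivatives of $g(S)$ and $U$ are bounded. Applying the two formulas to $v^\top X$, $g(S)$ and $\partial U$ proves the Lipschitz bounds in (i), and all of (ii). It also gives $\nabla g_B=B^\top B_*\E_z\nabla g(S)+O(\rho)$. Since $\|B^\top B_*-I_d\|_{\rm op}\le\rho$ and $|S-\bar s|$ has conditional $\psi_2$ norm at most $C\rho$, (i) follows.

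For a unit $v$ with $B^\top v=0$ and a Lipschitz $C^1$ function $\phi$, integration by parts on the slice gives $\E_z\partial_v\phi=\Cov_z(\phi,\partial_vU)$. In particular $\Var_z(\partial_vU)=\E_z\partial_v^2U\le\kappa$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cr}
\Var_z(\phi)\ge(\E_z\partial_v\phi)^2/\kappa .
\end{equation}
Thus $\Cov_z(S)\succeq B_\perp^\top B_\perp/\kappa$. A Taylor expansion gives $\nu_B=\Cov_z(S)\nabla g(\bar s)+O(\rho^3)$. Together with (i), this yields
\[
\E[\nu_B^\top\nabla g_B]\ge\kappa^{-1}\E|B_\perp\nabla g(S)|^2-C\rho^3\ge\kappa^{-1}\lambda\|B_\perp\|_F^2-C\rho^3,
\]
which proves (iii).

For (iv), let $\ell=-\log f_B$. Then $\partial\ell=\E_z\partial U$, so $\nabla^2\ell\preceq\kappa I_d$. Integrating the resulting Gaussian lower bound on $f_B$ around $z$ gives
\[
1\ge f_B(z)\,(2\pi/\kappa)^{d/2}\,e^{|\nabla\ell(z)|^2/(2\kappa)} .
\]
This bounds both $f_B$ and $|\nabla f_B|=f_B|\nabla\ell|$. Finally, Chebyshev's inequality gives $\PP(f_B(Z)<t)\le CM^{-2}+CtM^d$ for every $M>0$. Take $M=t^{-1/(d+2)}$.
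\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

\paragraph{Part (i).} Say $g$ is nondecreasing. Then $(t-t')(g(t)-g(t'))\ge(g(t)-g(t'))^2/L$, so $\nu_B(z)\ge\Var_z(g(S))/L$. By \eqref{eq:cr} with $v=B_\perp/|B_\perp|$, this is at least $|B_\perp|^2(\E_zg'(S))^2/(\kappa L)$. Average over $z$, and use Jensen's inequality and $\E g'(S)\ge\E[g'(S)^2]/L\ge\lambda/L$.

\paragraph{Part (ii).} Write $A=a_J$ and $O=B_*^\top B$. Given $Z=z$ and $J=j$,
\begin{equation}\label{eq:mix}
S-Oz\sim\mathcal N\big(B_*^\top a_j-OB^\top a_j,\ I_d-OO^\top\big).
\end{equation}

\step{Step 1: Reductions.} The law of $(S,Z)$ and the value of $\rho(B)$ depend only on the first $p_0$ rows of $B$. Every possible such block already occurs for $p=p_0+d$, so we fix this $p$.

The map $g\mapsto\nu_B$ is linear and $|\nu_B|\le C\rho^2\sup|\nabla g|$, with $C$ depending only on the design and on $d$. Hence the links that satisfy Assumptions~\ref{a:link}--\ref{a:cover} with some positive constants form an open set. It remains to prove density.

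The condition $\E[\nabla g\nabla g^\top]\succ0$ is open and dense. Indeed, for a nonzero $\phi\in C_c^\infty$, the determinant along $g+t\phi$ is a polynomial in $t$ with positive leading coefficient. Under this condition, Lemma~\ref{lem:pop}(i),(iii) give coverage for small $\rho$. By compactness and Fatou's lemma, it then suffices that $\nu_B\not\equiv0$ whenever $\rho(B)>0$. We show that this holds on a countable intersection of open dense sets. Baire's theorem then concludes.

\step{Step 2: The case $O=0$.} Choose $v\in\R^d$ whose inner products with the distinct points among the $B^\top a_j$ are distinct. Let $I$ be the set of indices that maximize $v^\top B^\top a_j$. As $t\to\infty$, the law of $J$ given $Z=tv$ tends to its law given $J\in I$. So $\nu_B(tv)\to\Cov(S,g(S)\mid J\in I)$. For each of the finitely many sets $I$, this limit is a nonzero continuous linear function of $g$. It is therefore nonzero on an open dense set.

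\step{Step 3: The case $O\ne0$.} Fix such a $B$ with $\rho(B)>0$, and a vector $v$ with $v^\top(I_d-OO^\top)v=2$. By \eqref{eq:mix}, given $Z=z$, the vector $S-Oz$ is a mixture of finitely many fixed Gaussians, and $\Var_z(v^\top S)\ge2$. Cutting off the linear form $v^\top(\cdot)$ outside a large ball gives $\phi\in C_c^\infty$ such that $\Cov_z(v^\top S,\phi(S-Oz))\ge1$ for all $z$.

Take $l=pd+1$ points $z_i$ whose images $Oz_i$ are far apart, and put $\phi_j=\phi(\cdot-Oz_j)$. The $l\times l$ matrix
\[
\Gamma(B')_{ij}=\Cov\big(v^\top S,\phi_j(S)\mid B'^\top X=z_i\big)
\]
is strictly diagonally dominant at $B'=B$. It is thus invertible on a compact neighborhood $\mathcal U$ of $B$.

Let $n_g(B')=(v^\top\nu_{B'}(z_i))_{i\le l}$. Both $\Gamma$ and $n_g$ are Lipschitz on $\mathcal U$, because given $(z,j)$ we may write $X=B'z+(I_p-B'B'^\top)(a_j+G)$, and the mixture weights are smooth. The links for which $n_g$ has no zero on $\mathcal U$ form an open set. The link $g+\sum_jt_j\phi_j$ lies outside this set only if $t=-\Gamma(B')^{-1}n_g(B')$ for some $B'\in\mathcal U$. Such $t$ form a Lipschitz image of a set of dimension less than $l$, which is Lebesgue-null in $\R^l$. So the set is dense. Countably many neighborhoods $\mathcal U$ cover all $B$ of this case. \qed

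\section{Proofs of Section~\ref{sec:alg}: Global Convergence}

\subsection{Estimates for One Step}
Fix $B$. Let $z=B^\top X_0$ and $\eta=(\hat c-\mu_B(z))\one_\cK$. In both tunings $kh^2\ge1$, and in tuning (A) also $kh^2\le8$.

\begin{lemma}\label{lem:step}
For every $\delta>0$ there is $R_0$ such that, for each $R\ge R_0$, there are $h_0,q,C_R>0$ for which the following hold whenever $h\le h_0$, for all $p$ and $B$.
\begin{enumerate}
\item[(a)] $\|v^\top\eta\|_{\psi_2}\le C_Rh$ for every unit $v$, and $\big\||\eta|\big\|_{\psi_2}\le C_R(h+\sqrt{p/k})$.
\item[(b)] $\E\big|\E[u\one_\cK\mid z]-\nabla g_B(z)\big|\le\delta$.
\item[(c)] For all $z$ outside a set of probability at most $\delta$, and every unit $a\in\R^d$, we have $\PP(\cK,\ |u-a|\le\frac12\mid z)\ge q$.
\item[(d)] $|\E\phi(z)-\E\phi(Z)|\le\delta$ for every $1$-Lipschitz $\phi$ with $|\phi|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
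Item (d) is trivial because $z$ has the law of $Z$. It is listed for use in Theorem~\ref{thm:reuse}.

Let $Z_i=B^\top X_i$, and let $\mathcal F$ be generated by $z$ and all the $Z_i$. It determines the neighbors. Write $\av$ and $\mathrm{cov}$ for the average and the covariance over them. Given $\mathcal F$, the pairs
\[
X_i^\circ=X_i-\E_{Z_i}X,\qquad Y_i^\circ=Y_i-g_B(Z_i)
\]
are independent, centered and sub-Gaussian with constant $C$, and $\E[X_i^\circ Y_i^\circ\mid\mathcal F]=\mu_B(Z_i)$.

\step{Step 1: Proof of (a).} We have $\hat c=\mathrm{cov}(P^\perp X,Y-u^\top Z)=\mathrm{cov}(X^\circ+x',Y^\circ+y')$, where
\[
x_i'=P^\perp(\E_{Z_i}X-\E_zX),\qquad y_i'=g_B(Z_i)-g_B(z)-u^\top(Z_i-z).
\]
On $\cK$, Lemma~\ref{lem:pop} gives $|x_i'|+|y_i'|+|\mu_B(Z_i)-\mu_B(z)|\le C_Rh$. With $M_v=1+\av((v^\top X^\circ)^2)^{1/2}+\av((Y^\circ)^2)^{1/2}$, it follows that
\[
|v^\top\eta|\le\big|\av\big(v^\top X^\circ Y^\circ-v^\top\mu_B(Z)\big)\big|+|\av(v^\top X^\circ)\,\av(Y^\circ)|+C_RhM_v .
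\]
On $\cK$ the empirical standard deviation of $Y-u^\top Z$ is at most $R+R^2$, so we also have $|v^\top\eta|\le C_RM_v$.

By Bernstein's inequality, with probability at least $1-Ce^{-t}$, the first two terms in the display are at most $C(\sqrt{t/k}+t/k)$ and $M_v\le C(1+\sqrt{t/k})$. Use the first bound on $|v^\top\eta|$ for $t\le k$ and the second for $t>k$. This gives
\[
\PP\big(|v^\top\eta|>C_R(h+\sqrt{t/k})\big)\le Ce^{-t}.
\]
Since $k^{-1/2}\le h$, the first claim follows. A union bound over a $\frac12$-net of the sphere with at most $5^p$ points gives the second.

\step{Step 2: Geometry of the neighborhood.} Let $\mathsf v_d$ be the volume of the unit ball, $\varrho(z)=(\mathsf v_df_B(z))^{-1/d}$, and $H=B^\top\hat GB$. By Lemma~\ref{lem:pop}(iv), $\varrho\ge c$. Fix $R$ and $t>0$, and condition on a $z$ with $f_B(z)\ge t$. Below, $o(1)$ refers to $h\to0$, which forces $k\to\infty$. It is uniform in such $z$, in $B$ and in $p$.

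Since $f_B$ is Lipschitz, the number of pool points within distance $\theta\varrho h$ of $z$ is binomial with mean $k\theta^d(1+o(1))$, for each fixed $\theta>0$. So the distance $r'$ to the $(k+1)$-th neighbor satisfies $r'/(\varrho h)\to1$ in probability. Given $r'$, the neighbors are independent with density proportional to $f_B$ on the ball of radius $r'$. This density is uniform up to a factor $1+o(1)$. Hence the $\mathcal F$-measurable event
\[
\cG=\Big\{r\le2\varrho h,\quad H\succeq\frac{\varrho^2h^2}{2d+4}\,I_d\Big\}
\]
has conditional probability $1-o(1)$. Also $\hat v\le2\av((Y^\circ)^2)+Cr^2\le C$ with conditional probability $1-o(1)$. We take $R_0^2$ larger than this $C$.

Now $u=H^{-1}\mathrm{cov}(Z,g_B(Z))+H^{-1}\mathrm{cov}(Z,Y^\circ)+s\Xi$. On $\cG$,
\[
\E[u\mid\mathcal F]=\nabla g_B(z)+O(\varrho h),\qquad \Cov(u\mid\mathcal F)\preceq CH^{-1}/k+s^2I_d\preceq CI_d .
\]
In particular $\E[|u|^2\one_\cG\mid z]\le C$ for small $h$, with $C$ independent of $R$ and $t$.

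\step{Step 3: Proof of (b).} As $|u|\le R$ on $\cK$, we have $\E[|u|\one_{\cK\setminus\cG}\mid z]=o(1)$. So $|\E[u\one_\cK\mid z]|\le C+o(1)$. If moreover $\varrho(z)\le R/2$, then $\cG$ implies $r\le Rh$, and $\PP(\cG\setminus\cK\mid z)\le C/R^2+o(1)$. Cauchy--Schwarz then gives $|\E[u\one_\cK\mid z]-\nabla g_B(z)|\le C/R+o(1)$. The quantity in (b) is therefore at most
\[
C/R+C\,\PP(\varrho(z)>R/2)+(R+C)\,\PP(f_B(z)<t)+o(1).
\]
By Lemma~\ref{lem:pop}(iv), this is below $\delta$ if we take $R$ large, then $t$ small, then $h$ small.

\step{Step 4: Proof of (c).} For large $R$, we have $\varrho(z)\le R/2$ outside a set of probability at most $\delta$. For small $t$ this implies $f_B(z)\ge t$. Fix such a $z$. Given all the covariates, $u$ is Gaussian with some mean $u_0$ and covariance $\Sigma=\sigma^2H^{-1}/k+s^2I_d$. On $\cG$ we have $H\preceq R^2h^2I_d$, so in both tunings
\[
\min\{1,\sigma^2/(8R^2)\}\,I_d\preceq\Sigma\preceq CI_d .
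\]
Since $\E[|u_0|^2\one_\cG\mid z]\le C$, the event $\cG\cap\{|u_0|\le C\}$ has conditional probability at least $\frac12$. Hence $\PP(|u-a|\le\frac12\mid z)\ge2q$ for some $q>0$ that does not depend on $h$. On this event $|u|\le R$, and the other conditions in $\cK$ fail with probability $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The only properties of the sampling that we use are (a)--(d). Let $B^+$ be the successor of $B$, and put $x=\rho(B)^2$ and $x^+=\rho(B^+)^2$.

\step{Step 1: A recursion for the distance.} Since $B^\top\xi=0$, all singular values of $B+\alpha\xi$ are at least one. Its polar factor is therefore its Euclidean projection on the convex set $\{M:\|M\|_{\rm op}\le1\}$, as noted in \cite{polar}. This set contains $B_*$, and the polar factor has the same span as $B^+$. Hence
\begin{equation}\label{eq:rec}
x^+\le\|B+\alpha\xi-B_*\|_F^2=x-2\alpha A+\alpha^2\|\xi\|_F^2,
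\end{equation}
where
\begin{equation}\label{eq:A}
A=\langle\xi,B_*\rangle=2u^\top\nu_B(z)\one_\cK+2u^\top B_\perp^\top\eta .
\end{equation}

\step{Step 2: Three estimates.} First, (a) and Lemma~\ref{lem:pop}(ii) give
\begin{equation}\label{eq:F1}
\|A\|_{\psi_2}\le C_R(x+h^2),\qquad \big\|\|\xi\|_F^2\big\|_{\psi_1}\le C_R(x+h^2+p/k).
\end{equation}
Second, (a), (b), (d) and Lemma~\ref{lem:pop} give $\E A\ge\frac\lambda\kappa x-Cx^{3/2}-C\delta x-C_Rh\sqrt x$. Choose $x_0\le1$ and $\delta$ small in terms of the model parameters. With $c_1=\lambda/(2\kappa)$,
\begin{equation}\label{eq:F2}
\E A\ge c_1x-C_Rh^2\qquad\text{if }x\le x_0 .
\end{equation}
Third, let $x>x_0$. Coverage and (d) give $\E|\nu_B(z)|\ge3\omega x/4$ for small $\delta$. Since $|\nu_B|\le Cx$, we have $|\nu_B(z)|\ge\omega x/2$ with probability at least $\omega/(4C)$, which exceeds $2\delta$ for small $\delta$. This fixes $\delta$, and hence $R_0$.

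Apply (c) with $a=\nu_B(z)/|\nu_B(z)|$. With probability at least $\delta q$, the first term in \eqref{eq:A} is at least $\omega x_0/2$. By (a) and Markov's inequality, for small $h$, the following holds outside an event of probability $\delta q/2$: the second term is at most $\omega x_0/4$ in absolute value, and $\|\xi\|_F^2\le C_R(1+p/k)$. Put $c_2=\omega x_0/4$ and $q'=\delta q/2$. If $\alpha(1+p/k)$ is small, \eqref{eq:rec} gives
\begin{equation}\label{eq:F3}
\PP(x^+\le x-c_2\alpha)\ge q'\qquad\text{if }x>x_0 .
\end{equation}
From here on, constants may depend on $R$.

\step{Step 3: High moments near the solution.} Let $\epsilon=h^2+\alpha p/k\le1$, $y=x+\epsilon$ and $y^+=x^++\epsilon$. By \eqref{eq:rec},
\[
y^+\le ye^{\alpha W},\qquad W=(\alpha\|\xi\|_F^2-2A)/y .
\]
By \eqref{eq:F1}, $\|W\|_{\psi_1}\le C$. For $x\le x_0$ and small $\alpha$, \eqref{eq:F2} gives $\E W\le-c_1+C\epsilon/y$.

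Fix a constant $\theta>0$ so small that $\E e^{\theta W}\le\min\{2,\ e^{\theta\E W+\theta c_1/4}\}$. Let $a=\theta/\alpha$, where $\alpha\le\theta$, so that $a\ge1$. If $y\ge C_1\epsilon$ for a large constant $C_1$, then $\E W\le-3c_1/4$ and $\E(y^+)^a\le e^{-\theta c_1/2}y^a$. Otherwise $\E(y^+)^a\le2(C_1\epsilon)^a$. In both cases,
\begin{equation}\label{eq:loc}
\E(y^+)^a\le(1-c_3)y^a+2(C_1\epsilon)^a\qquad\text{if }x\le x_0,
\end{equation}
with $c_3=1-e^{-\theta c_1/2}$.

\step{Step 4: A global Lyapunov function.} Put
\[
y_0=\frac{x_0}2,\qquad \bar y=2d+1,\qquad K=\frac{\log(2/q')}{c_2\alpha},\qquad \beta=\frac{a}{Ky_0}.
\]
The number $\beta$ does not depend on $\alpha$, and always $y\le\bar y$. Define
\[
\Psi(y)=\begin{cases}(y/y_0)^a,&y\le y_0,\\ 1+\beta\big(1-e^{-K(y-y_0)}\big),&y\ge y_0.\end{cases}
\]
Then $\Psi$ is increasing and $(y/\bar y)^a\le\Psi(y)\le1+\beta$. As a function of $t=(y/y_0)^a$, we have $\Psi=\psi(t)$, where $\psi$ is $C^1$ and concave with $0<\psi'\le1$. Moreover $t\psi'(t)=\Psi(y)$ for $y\le y_0$, and $t\psi'(t)=(y/y_0)e^{-K(y-y_0)}\ge e^{-K\bar y}$ for $y\ge y_0$.

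If $x\le x_0$, concavity and \eqref{eq:loc} give
\[
\E\Psi(y^+)\le\Psi(y)-c_3\,t\psi'(t)+2(C_1\epsilon/y_0)^a .
\]
If $x>x_0$, then $y-c_2\alpha\ge y_0$ for small $\alpha$. The function $1+\beta-\Psi$ is nonnegative and decreasing, so \eqref{eq:F3} gives
\[
\E[1+\beta-\Psi(y^+)]\ge q'e^{Kc_2\alpha}\,(1+\beta-\Psi(y))=2(1+\beta-\Psi(y)).
\]
Thus $\E\Psi(y^+)\le\Psi(y)-\beta e^{-K\bar y}$. In both cases
\[
\E\Psi(y^+)\le(1-\chi)\Psi(y)+2(C\epsilon)^a,\qquad \chi=e^{-C/\alpha}.
\]

\step{Step 5: Conclusion.} Iterating, $\E\Psi(y_T)\le(1+\beta)e^{-\chi T}+2(C\epsilon)^a/\chi$. By Jensen's inequality,
\[
\E y_T\le\bar y\,\big(\E\Psi(y_T)\big)^{1/a}\le Ce^{-\chi T/a}+C\epsilon\,\chi^{-1/a}.
\]
Here $\chi^{-1/a}=e^{C/\theta}$ is a constant, and $\chi/a\ge e^{-C'/\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}
We have $p/k\le h^2$. It suffices to show that, with probability $1-Ch$, properties (a)--(d) hold conditionally on $\mathcal D$ for all $B$ at once. The algorithm is invariant under translations, so we assume $\E X=0$ and $\E Y=0$.

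\step{Step 1: Uniform deviations.} Let $\tilde X=(1,X,Y)$, which is a sub-Gaussian vector. Let $\PP_n$ be the empirical law, and put
\[
\Delta=\sup_{\mathcal C}\big\|(\PP_n-\PP)(\one_{\mathcal C}\tilde X\tilde X^\top)\big\|_{\rm op},
\]
where $\mathcal C$ ranges over all cylinders $\{|B^\top X-z|\le r\}$.

Consider the functions $\one_{\mathcal C}\min\{(v^\top\tilde X)^2,M\}$ with $|v|=1$, and the same functions without $\one_{\mathcal C}$. Their subgraphs are defined by boundedly many polynomial inequalities of bounded degree in $O(p)$ parameters. Such a class has VC dimension $O(p)$ \cite{gj}. Its uniform deviation $\Delta_M$ therefore satisfies $\E\Delta_M\le CM\sqrt{p/n}$ \cite[Thms.~2.6.7 and 2.14.1]{vw}. Also $\Delta_0=\|(\PP_n-\PP)\tilde X\tilde X^\top\|_{\rm op}$ satisfies $\E\Delta_0\le C\sqrt{p/n}$ \cite[Sec.~4.7]{vershynin}.

The remainder $((v^\top\tilde X)^2-M)_+$ has mean at most $Ce^{-cM}$. Its empirical mean is thus at most $Ce^{-cM}+\Delta_0+\Delta_M$. Taking $M=C\log(n/p)$ gives $\E\Delta\le C(p/n)^{1/3}\le Ch^{d+4}$. So $\Delta\le h^{d+3}$ with probability $1-Ch$. We work on this event, and $o(1)$ again refers to $h\to0$.

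\step{Step 2: The anchor.} Let $\phi$ be as in (d), let $t\in(0,1)$, and set
\[
\phi_t(z)=(\mathsf v_dt^d)^{-1}\int_{|z'|\le2/t}\phi(z')\,\one\{|z-z'|\le t\}\,dz' .
\]
Then $|\phi_t|\le1$, and $|\phi_t-\phi|\le t$ on $\{|z|\le1/t\}$. Hence $|(\PP_n-\PP)\phi(B^\top X)|\le Ct+Ct^{-2d}\Delta$. This proves (d), with $o(1)$ in place of $\delta$. Since $f_B$ is Lipschitz, it also gives $\PP_n(f_B<t)\le\PP(f_B<2t)+o(1)$ for each fixed $t$.

\step{Step 3: The local moments.} The cylinder $\mathcal C$ of any neighborhood has $\PP_n(\mathcal C)\ge h^d$, so $\PP(\mathcal C)\ge h^d/2$. By sub-Gaussianity, $\|\E[\tilde X\tilde X^\top\mid\mathcal C]\|_{\rm op}\le C\log(1/h)$. The empirical covariance matrix of $(X,Y)$ on $\mathcal C$ thus differs from $\Cov((X,Y)\mid\mathcal C)$ by at most $Ch^3\log^2(1/h)=o(h^2)$ in operator norm.

On $\cK$, the law of total covariance and Lemma~\ref{lem:pop} now give $|\hat c-\mu_B(z)|\le C_Rh$. This proves (a).

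If $f_B(z)\ge t$ for a fixed $t$, the cylinder of radius $\theta\varrho h$ around $z$ has empirical mass $h^d(\theta^d+o(1))$. It follows that
\[
r=(\varrho+o(1))h,\qquad H=h^2\Big(\frac{\varrho^2}{d+2}I_d+o(1)\Big),\qquad \hat v\le C,\qquad u=\nabla g_B(z)+\Xi+o(1).
\]
Steps 3 and 4 of the proof of Lemma~\ref{lem:step} apply, with $\cG$ the sure event and $\Sigma=I_d$. They give (b) and (c). \qed

\section{Proofs of Section~\ref{sec:lower}: Lower Bounds}

\subsection{The Landscape}
For a unit vector $b$, write $b^{(1)},b^{(2)}$ for its first two coordinates, and put
\[
w=\Lambda b^{(2)},\qquad x=1-(b^{(1)})^2,\qquad F=-\grad D .
\]
Then $x\le\rho(b)^2\le2x$. The projected centers are $(c_1,c_2,c_3)=(-w,4b^{(1)},2w)$. Let $s_J=e_1^\top a_J$. Splitting $e_1^\top G$ into a multiple of $b^\top G$ and an independent part gives the excess risk
\begin{equation}\label{eq:V}
V:=D(b)-1=x+\E\,\Var\big(s_J-b^{(1)}c_J\ \big|\ c_J+b^\top G\big).
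\end{equation}
As $b^\top G\sim\mathcal N(0,1)$, this is a smooth even function of $(b^{(1)},w)\in\R^2$. The function depends on neither $p$ nor $\Lambda$.

Define the trap $\mathcal T=\{c_1<c_2<c_3\}$ and assume $\Lambda\ge12$. We record three facts.
\begin{itemize}
\item On $\mathcal T$ we have $|b^{(1)}|\le\Lambda b^{(2)}/2$, and hence $x\ge\Lambda^{-2}$.
\item On the boundary of $\mathcal T$, the second projected center coincides with another one. Revealing whether $J$ belongs to this pair only lowers \eqref{eq:V}, so $V\ge\frac23\cdot4=\frac83$.
\item If $w\ge12$, then $b\in\mathcal T$ and the projected centers are at least $8$ apart. The nearest one identifies $J$ except with probability $e^{-8}$, so $V\le(1+4e^{-4})^2<2$.
\end{itemize}
In particular, $D$ has a local minimum in $\mathcal T$ that is not global.

\begin{lemma}\label{lem:cone}
There is an absolute $\vartheta\in(0,\frac14)$ such that, for all large $\Lambda$,
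\[
\Lambda F^{(2)}\ge\max\{w,\ 4|F^{(1)}|/\vartheta\}\quad\text{on}\quad\mathcal R=\{0<w\le12,\ |b^{(1)}|\le\vartheta w\}\subset\mathcal T .
\]
\end{lemma}

\begin{proof}
Let $(t_1,t_2,t_3)=(-1,0,2)$, and write $V_1,V_w$ for the partial derivatives of $V$. When $b^{(1)}=0$, observing $Z=wt_J+b^\top G$ is equivalent to observing a Brownian motion with drift $t_J$ up to time $w^2$. By the filtering equation \cite[Ch.~8]{ls}, the conditional mean of $s_J$ is a martingale whose diffusion coefficient is the conditional covariance of $s_J$ and $t_J$. Hence
\[
-V_w(0,w)=2w\,\E\big[\Cov(s_J,t_J\mid Z)^2\big],\qquad \Cov(s_J,t_J\mid Z)=-4\,\PP(J=2\mid Z)\,\E[t_J\mid Z].
\]
Since $\E t_J\ne0$, the expectation is positive for every $w\ge0$. By continuity, $-V_w(0,w)\ge2cw$ on $[0,12]$. As $V$ is smooth and even, $\nabla V(0)=0$. So for small $\vartheta$ we have $-V_w\ge cw$ and $|\nabla V|\le Cw$ on $\mathcal R$, with absolute constants. Finally,
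\[
F^{(1)}=-V_1+b^{(1)}(b^{(1)}V_1+wV_w),\qquad \Lambda F^{(2)}=-\Lambda^2V_w+w(b^{(1)}V_1+wV_w).
\]
Thus $|F^{(1)}|\le Cw$ and $\Lambda F^{(2)}\ge(c\Lambda^2-C)w$ on $\mathcal R$.
\end{proof}

We now fix $\Lambda$ so large that the lemma holds and that, for all $p\ge3$, a uniform $b_0$ satisfies
\begin{equation}\label{eq:init}
|w_0|\ge p^{-1/2}\quad\text{and}\quad|b_0^{(1)}|\le\vartheta|w_0|/4
\end{equation}
with probability at least $0.9$.

The norm $|F|$ is a function of $(b^{(1)},b^{(2)})$ alone. By Sard's theorem on the sphere of $\R^3$, the critical values of $V$ form a compact null set. So there are absolute constants $2<\ell_1<\ell_2<\frac83$ and $\epsilon_1>0$ such that, for all $p\ge3$,
\begin{equation}\label{eq:band}
|F|\ge2\epsilon_1\qquad\text{on }\{\ell_1\le V\le\ell_2\}.
\end{equation}

\subsection{A Common Form for the Three Methods}
We attach to each method a noise scale $v\le1$ and an effective dimension $N\le p$. They are $(v,N)=(1,p/k)$ for the algorithm of Section~\ref{sec:alg}, $(m^{-1/2},p)$ for (I), and $(v,p)$ for (L). For (I) and (L) we set $h=0$. For the algorithm, constants may depend on $R$.

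Let $E_b$ be a three-dimensional subspace containing $e_1$, $e_2$ and $b$. The projections of the covariates on $E_b^\perp$ are standard Gaussian and independent of the other components of the data. Hence, for each method,
\[
\xi=\zeta+v\sqrt{N\Theta/p}\;G',
\]
where $\zeta\in E_b$, $\Theta\ge0$, and $G'$ is standard Gaussian on $E_b^\perp$ and independent of $(\zeta,\Theta)$. Put $W=|\zeta|+\Theta$. We claim:
\begin{enumerate}
\item[(H1)] $|\E\zeta-F|\le\epsilon_1$ and $|\E\zeta^{(1)}|\le C(x+h)$.
\item[(H2)] $\E e^{t\,a^\top(\zeta-\E\zeta)}\le e^{Cv^2t^2}$ and $\E e^{tW}\le e^{Ct}$, for all unit $a$ and $0\le t\le c/v^2$.
\item[(H3)] $\PP(\Theta\ge c)\ge c-x$.
\end{enumerate}

For (I) and (L), $\E\zeta=F$, and $|F^{(1)}|\le Cx$ by \eqref{eq:grad} and Lemma~\ref{lem:pop}(ii). For (L), $\Theta=1$, and (H2) and (H3) are immediate.

For (I), $\Theta=\frac4m\sum_i(Y_i-g_b(Z_i))^2g_b'(Z_i)^2$. Both $\zeta$ and $\Theta$ are averages of $m$ independent sub-exponential terms, which gives (H2). For small $x$, Lemma~\ref{lem:pop}(i) gives $|g_b'|\ge\frac12$. Then $\E\Theta\ge1$ and $\E\Theta^2\le C$, and the Paley--Zygmund inequality gives (H3).

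For the algorithm, $\Theta=4u^2\hat\sigma^2\one_\cK\le C$, where $\hat\sigma^2$ is the empirical variance of $Y-uZ$ over the neighbors. Lemma~\ref{lem:step}(a) gives (H2). Parts (a) and (b) of that lemma, with \eqref{eq:grad} and \eqref{eq:F1}, give (H1) when $R$ is large and $h$ is small. Given the covariates, $k\hat\sigma^2$ is at least the least-squares residual sum, which is a noncentral $\chi^2_{k-2}$ variable. So $\hat\sigma^2\ge\frac12$ with probability $1-o(1)$ as $h\to0$, and Lemma~\ref{lem:step}(c) gives (H3).

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\gamma=\alpha v^2N$, which plays the role of a temperature. We choose a small $\iota>0$, then a small $\gamma_0\le\iota$, and then take $\alpha$, $h$ and $1/N$ small enough.

\step{Step 1: If $\gamma\le\gamma_0$, the trap holds.} We use an exponential drift argument in the manner of \cite{hajek}. Start from any $b_0$ with $w_0\ge12$. Call a step \emph{regular} if $\alpha W\le\iota$ and $|G'|^2\le2p$. By (H2) with $t=\alpha N$, a step is irregular with probability at most $e^{-N(\iota-C\alpha)}+e^{-cp}\le e^{-cN}$.

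On a regular step,
\[
\alpha^2|\xi|^2\le(\iota+2\gamma)\alpha W\le3\iota\alpha W\le3\iota^2 .
\]
So $V$ varies by at most $C\iota$ along the arc from $b$ to $b^+$. We take this below $\frac12\min\{\ell_2-\ell_1,\frac83-\ell_2\}$. A regular step from $\mathcal T\cap\{V<\ell_2\}$ then cannot cross the boundary of $\mathcal T$. By Taylor's formula, a regular step also satisfies
\[
V(b^+)-V(b)\le-\alpha F^\top\zeta+C\iota\alpha W .
\]
If $\ell_1\le V(b)\le\ell_2$, then $F^\top\E\zeta\ge2\epsilon_1^2$ by \eqref{eq:band} and (H1). Cauchy--Schwarz and (H2) give
\[
\E\big[e^{N(V(b^+)-V(b))}\one_{\rm regular}\big]\le\exp\big(\alpha N(-2\epsilon_1^2+C\gamma+C\iota)\big)\le1 .
\]
Stop the chain when $V$ first reaches $\ell_2$. Let $\Phi_t$ be $e^{NV}$ at time $t$ for the stopped chain if all its steps so far were regular, and zero otherwise. A regular step from $\{V<\ell_1\}$ ends below $(\ell_1+\ell_2)/2$. Hence $\E\Phi_{t+1}\le\E\Phi_t+e^{N(\ell_1+\ell_2)/2}$. By Markov's inequality, the chain leaves $\mathcal T$ by time $T$ with probability at most
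\begin{equation}\label{eq:stay}
(T+1)e^{-N(\ell_2-\ell_1)/2}+Te^{-cN}.
\end{equation}
This is below $0.05$ when $T\le e^{c'N}$ and $N$ is large. Since $\rho^2\ge\Lambda^{-2}$ on $\mathcal T$, part (ii) follows for $\gamma\le\gamma_0$.

\step{Step 2: If $\gamma\le\gamma_0$, a random start is caught.} Consider (I) or (L), so that $\E\xi=F$ and $\alpha v^2=\gamma/p$. Assume \eqref{eq:init} and, by symmetry, $w_0>0$. As in \cite{young}, we remove the normalization by setting $\Pi_t=\prod_{j<t}(1+\alpha^2|\xi_j|^2)^{1/2}$. Then
\[
\Pi_tb_t=b_0+\alpha\sum_{j<t}\Pi_j\xi_j .
\]
Let $M_t\in\R^2$ be the first two coordinates of $\alpha\sum_{j<t}\Pi_j(\xi_j-F(b_j))$, and put $\varsigma=e^{\alpha/8}$. By (H2), $\alpha^2\E|\xi|^2\le C\alpha(\alpha+\gamma)\le\alpha/8$, so $\E\Pi_t^2\le\varsigma^t$. The martingale $\sum_{j<t}\varsigma^{-j}(M_{j+1}-M_j)$ therefore has second moment at most
\[
C\alpha^2v^2\sum_{j\ge0}\varsigma^{-j}\le C\gamma_0/p .
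\]
By Doob's inequality and summation by parts, for small $\gamma_0$ we have, with probability at least $0.95$,
\[
\Lambda|M_t|\le\tfrac\vartheta4\,\varsigma^tp^{-1/2}\le\tfrac\vartheta4\,\varsigma^tw_0\qquad\text{for all }t .
\]

Let $Q_t=w_0+\alpha\sum_{j<t}\Pi_j\Lambda F^{(2)}(b_j)$. On this event we claim that, as long as $b_0,\dots,b_{t-1}\in\mathcal R$,
\[
Q_t\ge\varsigma^tw_0,\qquad \Pi_tw_t\ge\tfrac34Q_t,\qquad \Pi_t|b_t^{(1)}|\le\tfrac\vartheta2Q_t .
\]
This holds at $t=0$. If it holds at $t-1$, Lemma~\ref{lem:cone} gives $Q_t\ge Q_{t-1}+\alpha\Pi_{t-1}w_{t-1}\ge\varsigma Q_{t-1}$. Next, $\Pi_tw_t\ge Q_t-\Lambda|M_t|\ge\frac34Q_t$. Finally, the lemma and \eqref{eq:init} give $\Pi_t|b_t^{(1)}|\le\frac\vartheta4Q_t+|M_t|\le\frac\vartheta2Q_t$.

So the chain stays in $\mathcal R\subset\mathcal T$ until $w$ exceeds $12$, if it ever does. From that time on, \eqref{eq:stay} applies. Hence $\rho(b_T)^2\ge\Lambda^{-2}$ with probability at least $0.8$, for all $T\le e^{c'p}$. This proves part (i) for $\gamma\le\gamma_0$.

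\step{Step 3: If $\gamma>\gamma_0$, the noise prevents convergence.} For all three methods, the update gives the identity
\[
x^+=x-2\alpha b^{(1)}\zeta^{(1)}-\alpha^2(\zeta^{(1)})^2+(1-x^+)\,\alpha^2|\xi|^2 .
\]
With $c$ from (H3), let $\mathcal A=\{\Theta\ge c,\ |G'|^2\ge p/2\}$ and $\chi=\frac12\min\{1,c\alpha\gamma\}$. Then $\PP(\mathcal A)\ge c/2-x$, and the last term of the identity is at least $\chi(\one_{\mathcal A}-x^+)$. By (H1) and (H2), $\E(\zeta^{(1)})^2\le C(v^2+x+h)$. Writing $\bar x_t=\E x_t$, we obtain
\[
(1+\chi)\bar x_{t+1}\ge(1-C\alpha-\chi)\bar x_t+c\chi/2-C\alpha h-C\alpha^2v^2 .
\]
Since $\gamma>\gamma_0$, we have $\chi\ge c''\alpha$ for a constant $c''>0$. Also $\alpha^2v^2\le\min\{\alpha^2,\alpha\gamma/N\}$. For small $\alpha$, $h$ and $1/N$, we therefore have $C\alpha h+C\alpha^2v^2\le c\chi/4$ and $1-C\alpha-\chi\ge0$.

Choose a constant $c_*\le\frac12$ with $c_*(2+C/c'')\le c/4$. Then $\bar x_t\ge c_*$ implies $\bar x_{t+1}\ge c_*$. Both initializations have $\bar x_0\ge\frac12$. So $\E\,\rho(b_T)^2\ge c_*$ for every $T$, which completes both parts. \qed

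\end{document}
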